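# THE SHARP WORST-CASE GAP OF CONSTANT-STEP NATURAL POLICY GRADIENT, WITH TWO OR MORE ACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barua and Khodadadian bounded the optimality gap of exact natural policy gradient (NPG), after $T$ steps of size $\eta$ in a Markov decision process with horizon $H$ and $k$ actions, by $H\log k/(\eta T)+H^2/T$. The first term is known to be necessary. For the second, a two-action example of Korea Superintelligence Labs gives the lower bound $(H-1)/(4T)$, which leaves a factor of $H$. We remove that factor and find the leading constant for every number of actions, two included. If $H\to\infty$ and $\eta H/\log k\to\infty$, then, uniformly in $T$, the worst-case gap is asymptotic to $T^{-1}\sum_{t=1}^T(H-t)_+$, which is $H(H-1)/(2T)$ for $T\ge H$. If instead $\eta H/\log k\to0$, it is asymptotic to $\min\{H,H\log k/(\eta T)\}$. We also determine the order of the next term, which is negative: for fixed $k$ and $\eta$, and $T\ge H$, the worst-case gap is $\big(H^2/2-\Theta(H\log H/\eta)\big)/T$. For fixed $k$ and $T\ge H$, the best constant step size has order $1/H$, and much larger steps are worse by a constant factor. Finally, a deterministic two-state process that does not depend on $\eta$ has gap $\Omega(\min\{H,H^2/T\})$ at every step size.

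## 1. Introduction

**1.1. The setting.** We consider tabular Markov decision processes with finitely many states, $k\ge2$ actions and horizon $H$. The kernels $P^h$ and the rewards $R^h\in[0,1]$ may depend on the layer $h$. The values of a nonstationary policy $\pi$ are given by $V^{\pi,H+1}=0$ and

$$Q^{\pi,h}(s,a)=R^h(s,a)+\sum_{s'}P^h(s'\mid s,a)V^{\pi,h+1}(s'),\qquad V^{\pi,h}(s)=\sum_a\pi^h(a\mid s)Q^{\pi,h}(s,a).$$

Exact NPG with step size $\eta>0$ starts at the uniform policy $\pi_0$ and sets

$$\pi_{t+1}^h(a\mid s)\ \propto\ \pi_t^h(a\mid s)\exp\big(\eta Q^{\pi_t,h}(s,a)\big).\tag{1}$$

Let $V^{\star,h}$ be the optimal value. As in [2], $\mathcal G_k(H,\eta,T)$ denotes the supremum of $V^{\star,1}(s)-V^{\pi_T,1}(s)$ over all such processes and all their states. Throughout,

$$\beta=\frac{\log k}{\eta},\qquad\lambda=\eta H.$$

**1.2. The source, and the factor it leaves open.** Theorem 1 of Barua and Khodadadian [1] gives $\mathcal G_k\le(H\beta+H^2)/T$, and they ask whether the square is needed. Our source [2] computes the gap of a two-state, two-action family exactly and deduces that $\mathcal G_2\ge(H-1)/(4T)$ for all $\eta$. It leaves open where between $H/T$ and $H^2/T$ the truth lies.

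Barua and Khodadadian have since proved [3, Theorem 1] that

$$\mathcal G_k(H,\eta,T)\ge\tfrac1{128}\min\{H,\ H\beta/T\},\tag{2}$$

with a witness having any prescribed number of states, two or more. This matches [1] up to a constant at $\eta=1/H$. At a fixed step size and a fixed number of actions it is still linear in $H$, so the factor left by [2] remains.

**1.3. Results.** Put

$$\Psi(H,T)=\frac1T\sum_{t=1}^T(H-t)_+=\begin{cases}H-\dfrac{T+1}2,&T\le H,\\[2mm]\dfrac{H(H-1)}{2T},&T\ge H.\end{cases}$$

**Theorem 1.1** (Theorem A: the leading term). *Let $k\ge2$, $H\ge2$, $\eta>0$ and $T\ge1$, and set $m=\lceil 2\eta^{-1}\log(3+\eta H)\rceil$. Then*

$$\Big(1-\frac{5000\,m}{H}\Big)\Psi(H,T)\ \le\ \mathcal G_k(H,\eta,T)\ \le\ \Big(1+\frac{2\beta}{H-1}\Big)\Psi(H,T).$$

*The lower bound is witnessed by a process with six states.*

The error in the lower bound involves neither $k$ nor $T$, and $m/H\le 1/H+2\lambda^{-1}\log(3+\lambda)$. So $\mathcal G_k\sim\Psi$ whenever $H\to\infty$ and $\lambda/\log k\to\infty$. For two actions, fixed $\eta$ and $T\ge H$, this exceeds the bound $(H-1)/(4T)$ of [2] by a factor asymptotic to $2H$.

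Small steps have a different leading term.

**Theorem 1.2** (Theorem B: small steps). *If $k\ge2$, $H\ge2$, $T\ge1$ and $\beta\ge H$, then*

$$(H-4-3\log H)\min\{1,\beta/T\}\ \le\ \mathcal G_k(H,\eta,T)\ \le\ \Big(1+\frac H{2\beta}\Big)H\min\{1,\beta/T\}.$$

Thus the constant $1/128$ in (2) becomes $1+o(1)$, and this is sharp, when $H\to\infty$ and $\lambda/\log k\to0$.

The logarithmic loss in Theorem 1.1 cannot be avoided, because of the following upper bound.

**Theorem 1.3** (Theorem C: a negative second term). *For all $k\ge2$, $H\ge2$, $\eta>0$ and $T\ge1$,*

$$T\,\mathcal G_k(H,\eta,T)\ \le\ \frac{H(H-1)}2+\frac{H\log k}{\eta}-\frac{H-1}{3\eta}\log\frac{\eta H}{e}.$$

**Corollary 1.4** (Corollary D: the dependence on the step size). *Let $T\ge H\ge2$.*

1. *If $\lambda\ge k^{16}$ and $\eta\le\log\lambda$, then*
$$\frac13\cdot\frac{\log\lambda}{\lambda}\ \le\ 1-\frac{\mathcal G_k(H,\eta,T)}{\Psi(H,T)}\ \le\ 20000\cdot\frac{\log\lambda}{\lambda}.$$
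2. *There are $\rho>0$, $K$ and $H_0$, depending only on $k$, such that for $H\ge H_0$ and every $\eta\notin[(\log k)/H,\ K/H]$,*
$$\mathcal G_k(H,k^{16}/H,T)\le(1-\rho)\,\mathcal G_k(H,\eta,T).$$

The bound of [1] decreases with $\eta$. Part (2) shows that the true worst case does not.

The last result stays within the class of processes used in [2].

**Theorem 1.5** (Theorem E: two states). *Let $k\ge2$, $H\ge12$, $T\ge1$ and $q=\lfloor(H-1)/11\rfloor$. There is a deterministic process with two states and $k$ actions, not depending on $\eta$, whose start state $u$ satisfies, for every $\eta>0$,*

$$V^{\star,1}(u)-V^{\pi_T,1}(u)\ \ge\ \tfrac7{16}\min\{q,\ q^2/T\}.$$

Together with (2) and [1], this shows that for $H\ge12$ the worst case over two-state processes is within an absolute constant factor of $\min\{H,(H\beta+H^2)/T\}$, for all $k$, $\eta$ and $T$.

**1.4. Why two actions are enough.** Here is an informal account of the construction. Regard the value of a state as a function of the iteration $t$. NPG learns of a jump in an action-value one iteration late, and so can lose the height of that jump. With $n$ layers remaining, the jumps have total height at most $n$. To reach $H^2/2$, almost every layer must lose almost all of this.

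Our main state has two jumps: an early one from about $0$ to a level $v$, and a late one from $v$ to about $n$. At each layer it is offered an exit whose value also jumps from about $0$ to $v$. In odd layers the exit jumps first, while NPG is following the main state. In even layers the main state jumps first, while NPG is following the exit. Either way $v$ is lost, and the early jump only moves back and forth between iterations $2$ and $3$. The height of the exit is tuned so that the late jump is missed as well, which loses the remaining $n-v$.

**1.5. What is not claimed.** We do not find the leading constant when $\eta H$ is comparable to $\log k$, or the leading constant for two-state processes. The constants in the error terms have not been optimized, and for small $H$ the bound of [2] is better than ours.

**1.6. Related work, and what is borrowed.** The $O(1/T)$ analysis of NPG is due, in the discounted case, to Agarwal, Kakade, Lee and Mahajan [4]. The upper bounds in Theorems 1.1 and 1.2 use the argument of [1, 4] with more careful bookkeeping. Our contributions are the lower bounds and Theorem 1.3.

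The top layer of each of our processes is the *amplifier* of [2], a flat alternative that turns accumulated regret into a gap at a chosen time. Section 6 of [2] also proposes cumulative regret as the quantity to study. Chains in which each state delays the next appear in Johnson, Pike-Burke and Rebeschini [5], for discounted policy mirror descent from a specially chosen initial policy, and in Li, Wei, Chi and Chen [6], for softmax policy gradient. Lemma 3.1(2) and Section 6 use that idea. A single-state lower bound for constant-step NPG, which vanishes as $\eta\to\infty$, is in [7].

The log-sum-exp potential of Section 2 is standard for exponential weights. Section 5 estimates the mixability gap (see [8]) by means of Bach's form of self-concordance [9].

## 2. Preliminaries

We index layers by their *depth* $n=H-h+1$, the number of layers remaining. Write $V_t^n(s)$ for the value of $\pi_t$ at depth $n$, $V_\star^n(s)$ for the optimal value, and $g_t^n(s)=V_\star^n(s)-V_t^n(s)$. The iterates at depth $n$ depend only on the layers of depth at most $n$, so a process can be built from the bottom up.

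Fix a depth and a state, and drop them from the notation. Set

$$\Phi_t(a)=\sum_{l<t}Q_l(a),\qquad M_t=\max_a\Phi_t(a),\qquad\Lambda_t=\frac1\eta\log\Big(\frac1k\sum_ae^{\eta\Phi_t(a)}\Big).$$

Sums over iterations start at $0$ unless indicated. By (1), $\pi_t(a)\propto e^{\eta\Phi_t(a)}$. Also $\Lambda_0=0$ and $M_t-\beta\le\Lambda_t\le M_t$.

**Lemma 2.1.** *At every depth and state, $Q_t(a)\le Q_{t+1}(a)$ for all $a$, and*

$$V_t\le\Lambda_{t+1}-\Lambda_t\le V_{t+1}.$$

*Proof.* We induct on the depth. At depth $1$ the action-values are constant. At greater depth they are nondecreasing because the values one layer down are. The formula for $\pi_t$ gives

$$\eta(\Lambda_{t+1}-\Lambda_t)=\log\mathbb E_{\pi_t}e^{\eta Q_t}=-\log\mathbb E_{\pi_{t+1}}e^{-\eta Q_t}.\tag{3}$$

By Jensen's inequality this lies between $\eta V_t$ and $\eta\mathbb E_{\pi_{t+1}}Q_t\le\eta V_{t+1}$. ∎

We use the monotonicity in $t$ without further comment.

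A *switch* is a state, at a given depth, whose actions are $\lfloor k/2\rfloor$ copies of an option called *continue* and $\lceil k/2\rceil$ copies of an option called *exit*. For $k=2$ these are just the two actions. Write $C_t$ and $E_t$ for the action-values of the two options. The *lead* of exit at time $t$ is $\sum_{l<t}(E_l-C_l)$, and the lead of continue is its negative.

**Lemma 2.2.** *At a switch the following hold.*

1. *If an option leads by at least $d$ at time $t$, the other has probability at most $2e^{-\eta d}$ under $\pi_t$. If the lead of exit is nonnegative, as it is at $t=0$, exit has probability at least $1/2$.*
2. *For $r\le\tau$, one has $\sum_{r\le t<\tau}V_t\le M_\tau-M_r+\eta^{-1}\log3$.*
3. *If exit has constant value $v$ and has probability $p$ under $\pi_T$, then $g_T\ge p(V_\star-v)$.*

*Proof.* Part (1) follows from $\lfloor k/2\rfloor\le\lceil k/2\rceil\le2\lfloor k/2\rfloor$. For (2), Lemma 2.1 bounds the sum by $\Lambda_\tau-\Lambda_r$. Each option holds at least a third of the actions, so $\Lambda_r\ge M_r-\eta^{-1}\log3$. For (3), use $C_T\le V_\star$. ∎

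Sections 3 and 4 use two absorbing states: $z$, which always pays $0$, and $f$, which always pays $1$. At depth $n$, let $0\le c\le n$ and $0\le\theta\le1-c/n$. The action $[c,\theta,s]$ pays $c/n$ and moves to $f$ with probability $c/n$, to $s$ with probability $\theta$, and otherwise to $z$. Its action-value is

$$c+\theta V_t^{n-1}(s).$$

When $\theta=0$ we call it *the constant $c$*. Any action left unspecified is the constant $0$.

## 3. The alternating family

Let $m$ be as in Theorem 1.1. We assume $H>5000m$, since otherwise the lower bound is trivial. The definition gives $m\ge1$, $\eta m\ge2\log3$ and $e^{-\eta m}\le(\eta H)^{-2}$. Hence

$$\eta^{-1}\log3\le m,\qquad2e^{-\eta m}\le m^2/H^2.\tag{4}$$

All action-values lie in $[0,H]$, so Lemma 2.2(1) yields the following rule.

> **Lead rule.** If an option leads by at least $m$ at time $t$, then $V_t$ differs from that option's action-value by at most $m^2/H\le m$.

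The six states are $z$, $f$, three helpers $x_1,x_2,x_3$, and the start state $u$.

*The helpers.* Call $s$ a *$j$-step at depth $n$* if

$$V_\star^n(s)=n,\qquad V_t^n(s)\le3jm\ \ (t<j),\qquad V_t^n(s)\ge n-jm\ \ (t\ge j).$$

At depths $n\le m$, the state $x_1$ pays $1$ and stays at $x_1$. At depths $n>m$ it is a switch whose exit is the constant $0$. Its continue pays $1$ and moves to $f$ with probability $m/(n-1)$, and otherwise to $x_1$.

Suppose $s$ is a $j$-step at depth $n-1$. A *delay of $s$* is a switch at depth $n$ whose continue pays $1$ and moves to $s$, and whose exit is the constant $(3j+2)m$.

**Lemma 3.1.** (1) *The state $x_1$ is a $1$-step at every depth.*

(2) *If $1\le j\le8$ and $n\ge300m$, a delay at depth $n$ of a $j$-step is a $(j+1)$-step.*

*Proof.* (1) The claim is immediate for $n\le m$. For $n>m$ we use induction, with $p=m/(n-1)\ge m/H$. Continue has optimal value $n$, and

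$$C_t=1+m+(1-p)V_t^{n-1}(x_1).$$

Thus $V_0\le C_0/2\le5m/2$. For $t\ge1$ continue leads by at least $m$, and $n-C_t\le(1-p)m\le m-m^2/H$. The lead rule gives $V_t\ge n-m$.

(2) The optimal value is $n$. For $t<j$ we have $C_t\le(3j+1)m$, so exit leads by at least $m$ at time $j$. Hence $V_t\le V_j\le3(j+1)m$ for $t\le j$.

For $t\ge j$ we have $C_t\ge n-jm\ge292m$, whereas exit is worth at most $26m$. So continue leads by at least $292m-9\cdot26m\ge m$ at time $j+1$, and its lead grows afterwards. Therefore $V_t\ge n-(j+1)m$ for $t\ge j+1$. ∎

Let $x_2$ be a delay of $x_1$ at all depths $n\ge300m$, and let $x_3$ be a delay of $x_2$ at all depths $n>300m$. At those depths $x_3$ is a $3$-step.

*The schedule.* Suppose $T\ge9$. Put

$$H'=H-2000m,\qquad N=\min\{T-8,\ H'\},\qquad b=H-N\ge2000m,$$

and, for $1\le i\le N$,

$$\tau_i=T-N+i,\qquad y_i=\frac{\tau_1+\dots+\tau_i}{\tau_i},\qquad v_i=1000m+y_i.$$

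Then $\tau_i\ge i+8$ and $\tau_N=T$. Also $y_1=1$ and $y_{i+1}\le y_i+1$, so $y_i\le i$. It follows that

$$v_{i+1}\le v_i+1,\qquad\tau_{i+1}v_{i+1}=\tau_iv_i+\tau_{i+1}+1000m,\qquad\frac{\tau_iv_i}{\tau_i-3}\le v_i+503m.\tag{5}$$

The last inequality holds because $3v_i/(\tau_i-3)\le3(1000m+i)/(i+5)\le500m+3$.

**Definition 3.2** (the main state). The state $u$ is specified as follows.

- At depth $b-6$ it is a delay of $x_3$. At each of the depths $b-5,\dots,b-1$ it is a delay of $u$ one layer down. It is therefore a $9$-step at depth $b-1$.
- At depth $b$ all its actions are $[100m,\theta_0,u]$, with $\theta_0$ chosen so that $V_\star^b(u)=b-1000m$.
- At depth $b+i$, for $1\le i\le N$, it is a switch whose continue pays $1$ and stays at $u$. Its exit is given in the table.

| layer | exit |
|---|---|
| $i<N$, $i$ odd | $[0,\theta_i,x_1]$ |
| $i<N$, $i$ even | $[100m,\theta_i,x_3]$ |
| $i=N$ | the constant $v_N$ |

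For $1\le i<N$, the weight $\theta_i$ is chosen so that

$$\sum_{t<\tau_i}E_t=\tau_iv_i.\tag{6}$$

**Proposition 3.3** (admissibility). *All these choices can be made. For $1\le i<N$, let $j=1$ if $i$ is odd and $j=3$ if $i$ is even. Then the exit at depth $b+i$ satisfies*

$$v_i-3m\le E_t\le v_i+506m\qquad(t\ge j).\tag{7}$$

*Proof.* At the largest allowed weight $\theta=1-c/n$ we have $c+\theta w\ge w$ for every $w\le n$. As $\theta_0$ varies, $V_\star^b(u)$ therefore runs from $100m$ to at least $b-1$, and so takes the value $b-1000m$. The constant $v_N$ is allowed because $v_N\le1000m+N\le H$.

Let $1\le i<N$ and $n=b+i$. At $\theta_i=0$ the sum in (6) is at most $100m\tau_i<\tau_iv_i$. At the largest weight it is at least $(\tau_i-3)(n-1-3m)$. This is at least $\tau_iv_i$ by (5), since $n-1-3m\ge1996m+i\ge v_i+503m$. The sum is affine in $\theta_i$, so (6) has an admissible solution.

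By the definition of a $j$-step, the numbers $E_t$ with $t\ge j$ differ from one another by at most $3m$. Monotonicity, (5) and (6) give $E_{\tau_i-1}\ge v_i$ and $E_j\le\tau_iv_i/(\tau_i-j)\le v_i+503m$. This proves (7). ∎

## 4. The gap of the family, and the two leading terms

Write $U_t^i=V_t^{b+i}(u)$. At depth $b+i$, for $i\ge1$, continue has action-value $C_t=1+U_t^{i-1}$.

*Proof of Theorem 1.1, in five steps.*

*Step 1 (the first three iterations).* We claim that, for $0\le i<N$,

$$\begin{aligned}&i\text{ even:}&&U_0^i\ge4m,\qquad U_2^i\le127m;\\&i\text{ odd:}&&U_0^i\le66m,\qquad U_1^i\le129m,\qquad U_2^i\ge v_i-4m.\end{aligned}\tag{8}$$

Since $u$ is a $9$-step at depth $b-1$, we have $100m\le U_t^0\le127m$ for $t<9$. This covers $i=0$, and we proceed by induction.

Let $i$ be odd. Then $4m\le C_0\le C_1\le128m$ and $E_0\le3m$. Hence $U_0^i\le(C_0+E_0)/2\le66m$. At time $1$ continue leads by at least $m$, so $U_1^i\le C_1+m\le129m$. At time $2$, by (7), exit leads by at least $v_i-3m-256m\ge m$. So $U_2^i\ge E_2-m\ge v_i-4m$.

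Let $i\ge2$ be even. Then $C_0+C_1\le197m$, and $100m\le E_t\le109m$ for $t\le2$. Hence $U_0^i\ge E_0/2\ge4m$. At time $2$ exit leads by at least $3m$, so $U_2^i\le110m$.

*Step 2 (exit leads at time $\tau_i$).* We claim that, for $1\le i\le N$,

$$\sum_{t<\tau_i}(1+U_t^{i-1})\le\tau_iv_i-m.\tag{9}$$

For $i=1$ there are two cases. If $N=T-8$, then $\tau_1=9$ and each $U_t^0$ in the sum is at most $127m$. Otherwise $b=2000m$, and $U_t^0\le V_\star^b(u)=1000m$ for all $t$. In both cases every summand is at most $v_1=1000m+1$, and the first is at most $v_1-m$.

Assume (9) for some $i<N$. Work at depth $b+i$ and write $\tau=\tau_i$. By (6), exit leads by at least $m$ at time $\tau$. Thus $M_\tau=\tau v_i$, and the lead rule and (7) give

$$U_\tau^i\le v_i+507m.$$

Put $r=2$ if $i$ is odd and $r=3$ if $i$ is even. By (8),

$$\sum_{t<r}U_t^i\le381m.$$

One of the options, however, has already collected nearly $v_i$ by time $r$. For odd $i$ we have $M_2\ge E_1\ge v_i-3m$. For even $i$, (8) and (5) give $M_3\ge C_2\ge1+v_{i-1}-4m\ge v_i-4m$. So Lemma 2.2(2) and (4) yield

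$$\sum_{r\le t<\tau}U_t^i\le\tau v_i-v_i+5m.$$

Adding the last three displays gives $\sum_{t\le\tau}U_t^i\le\tau v_i+893m$. Since $\tau_{i+1}=\tau+1$, the identity in (5) turns this into

$$\sum_{t<\tau_{i+1}}(1+U_t^i)\le\tau_{i+1}v_{i+1}-107m,$$

which implies (9) for $i+1$.

*Step 3 (the top layer).* At depth $H=b+N$, exit is the constant $v_N$. By (9) it leads by at least $m$ at time $T$. Always continuing down to depth $b$ shows that $V_\star^H(u)\ge H-1000m$. Lemma 2.2 and (4) now give

$$g_T^H(u)\ge(1-m^2/H^2)(H'-y_N).$$

Moreover,

$$Ty_N=\sum_{l=0}^{N-1}(T-l)=\sum_{t=1}^T\min\{t,N\}\le\sum_{t=1}^T\min\{t,H'\},$$

so $H'-y_N\ge\Psi(H',T)$.

*Step 4 (all $T$).* For $T\le8$ use the process built for $T=9$. The gap is nonincreasing in time, and $\Psi(H',9)=H'-5\ge\Psi(H'-5,T)$. With $D=2005m$ we obtain, for every $T\ge1$,

$$\mathcal G_k(H,\eta,T)\ge(1-m/H)\,\Psi(H-D,T).$$

Let $T_0=\min\{T,H-1\}$. Then $T\Psi(H,T)\ge T_0H/2$, and replacing $H$ by $H-D$ lowers $T\Psi$ by at most $DT_0$. Hence $\Psi(H-D,T)\ge(1-4010m/H)\Psi(H,T)$, and the lower bound follows.

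*Step 5 (the upper bound).* In an arbitrary process, let $a^\star$ be an optimal action at depth $n$ and state $s$. Lemma 2.1 gives

$$\sum_{t=1}^TV_t\ge\Lambda_T\ge\Phi_T(a^\star)-\beta.$$

The difference $V_\star-Q_t(a^\star)$ is the expectation of $g_t^{n-1}$ at the successor of $(s,a^\star)$. Therefore

$$\sum_{t=1}^Tg_t^n(s)\le\beta+\max_{s'}\sum_{t=0}^{T-1}g_t^{n-1}(s').\tag{10}$$

Set $B_n(T)=\max_s\sum_{t=1}^Tg_t^n(s)$, so that $B_0(T)=B_n(0)=0$. Since $g_0^{n-1}\le n-1$, (10) implies $B_n(T)\le\beta+(n-1)+B_{n-1}(T-1)$. Iterating, and using $Tg_T^H(s)\le B_H(T)$, we find

$$T\mathcal G_k\le T\Psi(H,T)+\beta\min\{H,T\}.\tag{11}$$

The upper bound follows because $T\Psi(H,T)\ge\min\{H,T\}(H-1)/2$. ∎

*Proof of Theorem 1.2.* The upper bound follows from (11), $T\Psi\le H^2/2$ and $\mathcal G_k\le H$. For the lower bound we may assume $H>4+3\log H$.

Suppose first that $T\ge\beta$. Use the states $z,f,u$. At depths $n<H$, one action at $u$ pays $1$ and stays at $u$, and the other $k-1$ are the constant $0$. This is the familiar combination lock. Put $J_n=\exp\big(\eta\sum_{t<T}V_t^n(u)\big)$, with $J_0=1$. By Lemma 2.1,

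$$J_n\le e^{\eta\Lambda_T}=\frac{e^{\eta T}J_{n-1}+k-1}{k}\le e^{\eta(T-\beta)}J_{n-1}+1.$$

Hence $J_{H-1}\le He^{\eta(H-1)(T-\beta)}$.

At depth $H$ make $u$ a switch whose continue pays $1$ and stays at $u$. Its exit is the constant

$$v=H-(H-1-3\log H)\beta/T\in[0,H].$$

Then $V_\star^H(u)=H$ and $\sum_{t<T}C_t\le HT-(H-1)\beta+\eta^{-1}\log H$. Since $3\beta\ge2/\eta$, exit leads by at least $\eta^{-1}\log H$ at time $T$. Lemma 2.2 gives

$$g_T^H(u)\ge(1-2/H)(H-v)\ge(H-3-3\log H)\beta/T.$$

For $T<\beta$, use the process built for time $\lceil\beta\rceil$, together with monotonicity and $\beta/\lceil\beta\rceil\ge1-1/H$. ∎

## 5. A larger step is not a better step

Step 5 allows a layer of depth $n$ to add $n+\beta$ to the cumulative gap. The next lemma shows that part of the summand $n$ can never be realized.

**Lemma 5.1.** *Fix a state at depth $n$ in any process, and suppose $\ell=\eta n>1$. For every $T\ge1$,*

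$$\sum_{t=0}^TV_t\ \ge\ \Lambda_T+\frac{\log\ell}{3\ell}\,V_T.$$

*Proof.* Put $\zeta_{-1}=0$ and, for $t\ge0$,

$$\zeta_t=\eta(\Lambda_{t+1}-\Lambda_t),\qquad G_t=\zeta_t-\eta V_t,\qquad L_t=\eta V_t-\zeta_{t-1}.$$

Both $G_t$ and $L_t$ are nonnegative by Lemma 2.1. With $L=\sum_{t=0}^TL_t$ we have

$$L=\eta\sum_{t=0}^TV_t-\eta\Lambda_T,\qquad\eta V_T=L+\sum_{t<T}G_t.\tag{12}$$

We bound $G_t$ in terms of $L_t$ and $L_{t+1}$. Define the convex function

$$\psi(\sigma)=\log\mathbb E_{\pi_t}\exp\big(\sigma(\eta Q_t-\zeta_{t-1})\big).$$

It satisfies

$$\psi(0)=0,\quad\psi'(0)=L_t,\quad\psi(1)=\zeta_t-\zeta_{t-1},\quad\psi'(1)=\eta\mathbb E_{\pi_{t+1}}Q_t-\zeta_{t-1}.$$

Also $\psi(-1)\le0$. For $t=0$ this holds because $Q_0\ge0$. For $t\ge1$, (3) gives $\mathbb E_{\pi_t}e^{-\eta Q_t}\le\mathbb E_{\pi_t}e^{-\eta Q_{t-1}}=e^{-\zeta_{t-1}}$. Integrating by parts,

$$\begin{aligned}\int_0^1(1-\sigma)\psi''(\sigma)\,d\sigma&=\psi(1)-\psi'(0)=G_t,\\\int_{-1}^0(1+\sigma)\psi''(\sigma)\,d\sigma&=\psi'(0)+\psi(-1)\le L_t,\\\int_0^1\sigma\psi''(\sigma)\,d\sigma&=\psi'(1)-\psi(1)\le L_{t+1}.\end{aligned}$$

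The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of $\eta Q_t\in[0,\ell]$ under a tilted distribution. Hence $|\psi'''|\le\ell\psi''$, and $\psi''(\sigma)\le e^{\ell\delta}\psi''(\sigma-\delta)$ for $\delta>0$.

Let $\delta\in(0,1)$ and split the first integral at $\delta$. The part over $[0,\delta]$ is at most

$$e^{\ell\delta}\int_{-\delta}^0\psi''(\sigma)\,d\sigma\le\frac{e^{\ell\delta}}{1-\delta}L_t.$$

On $[\delta,1]$ we have $1-\sigma\le\sigma(1-\delta)/\delta$, so that part is at most $(1-\delta)L_{t+1}/\delta$. Summing over $t<T$ and using (12),

$$\eta V_T\le\Big(\frac1\delta+\frac{e^{\ell\delta}}{1-\delta}\Big)L.$$

Take $\delta=(\log\ell)/(2\ell)\le1/(2e)$. Since $\log\ell\le(2/e)\sqrt\ell$,

$$\frac{e^{\ell\delta}}{1-\delta}=\frac{\sqrt\ell}{1-\delta}\le\frac4{2e-1}\cdot\frac\ell{\log\ell}\le\frac\ell{\log\ell}.$$

Thus $\eta V_T\le3\ell L/\log\ell$, and the first identity in (12) finishes the proof. ∎

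*Proof of Theorem 1.3.* Fix a process and let $\Gamma_n=\max_s\sum_{t=0}^\infty g_t^n(s)$, with $\Gamma_0=0$. These sums are finite by Step 5, so $V_T\to V_\star$ at every depth and state. Set $\gamma_n=(\log\eta n)_+/(3\eta n)\in[0,1)$. For an optimal action $a^\star$ at depth $n$ and state $s$,

$$\sum_{t=0}^TV_t\ge\Phi_T(a^\star)-\beta+\gamma_nV_T.$$

This follows from Lemma 5.1 if $\eta n>1$, and from Lemma 2.1 otherwise. Subtracting from $(T+1)V_\star$ gives

$$\sum_{t=0}^Tg_t^n(s)\le\Gamma_{n-1}+\beta+V_\star-\gamma_nV_T.$$

Let $T\to\infty$ and use $V_\star\le n$ to obtain

$$\Gamma_n\le\Gamma_{n-1}+\beta+n-\frac{\log(\eta n)}{3\eta}.$$

By (10), $Tg_T^H(s)\le\beta+\Gamma_{H-1}$ for every $T$. Summing the recursion over $1\le n\le H-1$ and using $(H-1)!\ge(H/e)^{H-1}$ proves the theorem. ∎

*Proof of Corollary 1.4.* Divide Theorem 1.3 by $T\Psi=H(H-1)/2$ and use $H/(H-1)\le2$. This gives

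$$1-\frac{\mathcal G_k}{\Psi}\ge\frac2{3\lambda}\log\frac{\lambda}{ek^6}.$$

If $\lambda\ge k^{16}$, then $ek^6\le\sqrt\lambda$. The left inequality of (1) follows, without the condition $\eta\le\log\lambda$. Under that condition $1/H\le(\log\lambda)/\lambda$, so $m/H\le4(\log\lambda)/\lambda$. Theorem 1.1 then gives the right inequality.

For (2), let $\lambda_0=k^{16}$ and $\rho=(\log\lambda_0)/(6\lambda_0)$. By the left inequality of (1),

$$\mathcal G_k(H,\lambda_0/H,T)\le(1-2\rho)\Psi\le(1-\rho)^2\Psi.$$

It remains to show that $\mathcal G_k(H,\eta,T)\ge(1-\rho)\Psi$ outside the stated interval. If $\eta H>K$, this follows from Theorem 1.1 once $K$ and $H_0$ are large. If $\eta H<\log k$, then $\beta>H$, and Theorem 1.2 gives $\mathcal G_k\ge(H-4-3\log H)H/T$. This is at least $\Psi$ for large $H$. ∎

## 6. Two states, and one process for every step size

*Proof of Theorem 1.5.* The states are $u$ and $w$. The state $w$ is absorbing and its reward never depends on the action, so its value does not depend on the policy. At the current depth write

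$$d_t=V_t(u)-V_t(w),\qquad d_\star=V_\star(u)-V_\star(w).$$

Then $d_t$ is nondecreasing in $t$ and $d_t\le d_\star$. We describe the layers from the bottom up. The lowest $H-1-11q$ layers pay nothing and leave the state unchanged.

*The prize.* For $2q$ layers, $u$ pays $1$ and stays at $u$, while $w$ pays $0$. After them $d_t=d_\star=2q$.

*The tolls.* For the next $8q$ layers, $w$ pays $1/8$ and $u$ is a switch. Continue pays $0$ and stays at $u$. Exit pays $1/8$ and moves to $w$. If $p_t$ is the probability of continue, such a layer acts by

$$d_t\mapsto p_t(d_t-1/8),\qquad d_\star\mapsto(d_\star-1/8)_+.$$

At the end of the block, therefore, $d_\star=q$.

Put $X_j=\sum_{t<j}(d_t)_+$. No toll layer increases any $(d_t)_+$. Suppose $X_j\le j/8$ for some $j<q$, as holds trivially for $j=0$. By monotonicity, $X_t\le t/8$ for all $t\le j$. In the next toll layer exit thus has a nonnegative lead at each of these times. Lemma 2.2(1) gives $p_t\le1/2$ for $t\le j$, so $X_{j+1}$ is at least halved. The same applies to every later toll layer.

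Since $X_{j+1}\le j/8+2q\le4q$, we reach $X_{j+1}\le(j+1)/8$ after at most

$$\Big\lceil\log_2\frac{32q}{j+1}\Big\rceil\le6+\log_2\frac q{j+1}$$

further layers. The total over $0\le j<q$ is at most $6q+\log_2(q^q/q!)\le8q$. At the end of the block, then, $X_t\le t/8$ for all $t\le q$. As $q-d_t\ge0$ for every $t$,

$$\sum_{t<T}(q-d_t)\ge\min\{T,q\}\,(q-1/8)\ge T\Delta,\qquad\text{where }\Delta=\tfrac78\min\{q,q^2/T\}.\tag{13}$$

*The amplifier.* For the next $q$ layers, $u$ pays $0$ and stays at $u$, while $w$ pays $1-\Delta/q\in[0,1]$. This subtracts $q-\Delta$ from $d_t$ and from $d_\star$. Now $d_\star=\Delta$, and (13) becomes $\sum_{t<T}d_t\le0$.

In the top layer all rewards are $0$, and $u$ is a switch whose continue stays at $u$ and whose exit moves to $w$. Exit has a nonnegative lead at time $T$, and its constant value is $\Delta$ below the optimum. By Lemma 2.2 the gap is at least $\Delta/2$. No parameter of the process involves $\eta$. ∎

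## 7. What remains

**7.1. The critical window.** For fixed $k$, Theorems 1.1 and 1.2 leave the leading constant undetermined only when $\eta H$ stays bounded away from $0$ and $\infty$. By Corollary 1.4, the best step size for $T\ge H$ lies in this window. We do not know its constant. The coefficient of the second term in Corollary 1.4(1) is also open.

**7.2. The number of states.** Two states give the right order, and six give the right leading constant in Theorem 1.1. We do not know the least number of states that gives that constant.

## 8. Verification

The proofs use no numerical computation and have not been machine-checked. Theorems 1.1–1.3, Corollary 1.4 and Theorem 1.5 rely on no cited result. The remark after Theorem 1.5 also uses the bounds of [1] and [3] stated in Section 1.2.
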